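\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{ass}{Assumption}
\newdefinition{rem}{Remark}
\newdefinition{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Reg}{\mathcal{R}eg^{(i)}(K)}

\begin{document}
\begin{frontmatter}
\title{A short proof of convergence to Nash equilibrium for online learning with lossy bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits Online Gradient Descent with lossy bandits (OGD-lb), in which each player of a repeated game observes at most one utility value per round. Liu, Lei, Yi and Hong showed that in strictly monotone games the play converges almost surely to the Nash equilibrium, whether or not the loss probabilities are known. We give one short proof for both cases. A reflection bounds the bias of the gradient estimate, and a linear recursion along each sample path gives the convergence. The proof needs no smoothed utilities, no Robbins--Siegmund theorem, no subsequences and no concentration bound for the update counts. It also removes one of the step-size conditions. The accompanying regret bound and mean square rate follow from the same lemma. Finally, we show by examples that each of these two needs a correction: the regret bound in its constants, and the rate by a logarithm at one value of the monotonicity parameter.
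\end{abstract}
\end{frontmatter}

\section{Introduction}

In many repeated decision problems an agent has no formula for its utility and sees only the value produced by the action it has just taken. Learning from such \textit{bandit feedback} is possible because one randomly perturbed evaluation yields a gradient estimate \cite{spall,fkm}. Online gradient descent \cite{zinkevich} driven by this estimate has sublinear \textit{regret}.

When several agents learn at once, one also asks whether their actions approach a Nash equilibrium. Tatarenko and Kamgarpour \cite{tk} studied this question for Gaussian perturbations. Bravo, Leslie and Mertikopoulos \cite{blm} proved almost sure convergence of bandit mirror descent in strictly monotone games. Drusvyatskiy, Fazel and Ratliff \cite{dfr} obtained faster rates under strong monotonicity and extra smoothness, and Mertikopoulos, Hsieh and Cevher \cite{mhc} developed a general theory based on continuous-time dynamics.

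Feedback may also be \textit{lost}. Zhou et al.\ \cite{zhou} treated lost gradients by reweighting those that arrive. Liu, Lei, Yi and Hong \cite{llyh} treated lost utility values with the algorithm OGD-lb. Their main convergence theorem says that the play tends almost surely to the equilibrium of a strictly monotone game. It has two forms, for known and for unknown loss probabilities \cite[Theorems~2 and~4]{llyh}.

The shortest earlier route to this theorem that we know is that of \cite{blm}, as adapted in \cite{llyh}. It first shows that the distance to the equilibrium has a limit, and then identifies the limit along a subsequence. The first stage requires every systematic error to be \textit{summable}. This is why \cite{llyh} must split the random step-sizes into two parts and import a concentration bound. Our argument only requires these errors to be \textit{small relative to the step-size}, for which the law of large numbers is enough. Table~\ref{tab} compares the two routes.

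\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.41\linewidth}p{0.30\linewidth}}
\hline
Step & Route of \cite{llyh}, following \cite{blm} & This paper\\
\hline
Bias & Smoothed utilities and Stokes' theorem & A reflection and the mean value theorem\\
Convergence & Robbins--Siegmund theorem \cite{rs}, then a subsequence argument & A martingale series and a linear recursion\\
Unknown losses & Step-size splitting, a concentration bound, and a second convergence proof & The law of large numbers\\
Rate & Chung's lemma \cite{chung}, and product estimates for a second case & One telescoping sum\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

The devices we use have classical origins. Arguing path by path once a noise series is known to converge goes back to Blum \cite{blum} and to Derman and Sacks \cite{ds}, and absorbing the tail of that series is a standard step. Karandikar, Rao and Vidyasagar \cite{krv} use pathwise linear recursions, and allow a non-summable bias, for unconstrained iterations under a contraction hypothesis. Bounding a bias by symmetry and Taylor expansion is in the spirit of Spall \cite{spall}. Weighting the players in the distance function is taken from \cite{llyh}. Our contributions are the following.
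\begin{enumerate}[1)]
\item We prove both forms of the main theorem by one argument, and without the hypothesis $\sum_k\gamma_k\delta_k<\infty$ of \cite{blm,llyh}. The complete proof consists of Remark~\ref{rem-ne} and Sections~\ref{s-pre}, \ref{s-con} and~\ref{s-unk}.
\item From the same lemma we recover the regret orders of \cite{llyh}, and its mean square rate for $\beta$-strongly monotone games for every $\beta\ne1/6$.
\item We show that the remaining claims of \cite[Theorems~1 and~3]{llyh}, namely the explicit regret constants and the rate at $\beta=1/6$, are false as stated. We prove corrected versions.
\end{enumerate}

Sections~\ref{s-form} and~\ref{s-alg} recall the model and the algorithm. Section~\ref{s-main} states the theorems, numbered as in the arXiv version of \cite{llyh}, and Section~\ref{s-proof} proves them. Section~\ref{s-ex} contains the two examples, and Section~\ref{s-end} concludes.

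\textit{Notations:} Norms and inner products are Euclidean. The projection onto a closed convex set $\mathcal{C}$ is $P_{\mathcal{C}}$. The index $i$ refers to players and $k$ to rounds. In statements about a sample path, $o(\cdot)$ and $\bigO(\cdot)$ refer to $k\to\infty$ along that path.

\section{Problem formulation}\label{s-form}

\subsection{Repeated Concave Games}

Players $i=1,\dots,N$ have action sets $\A_i\subset\mathbb{R}^{d_i}$ and utilities $u_i:\A\to\mathbb{R}$, where $\A=\prod_i\A_i$. A profile is written $a=(a_i,a_{-i})$. We put $g_i=\nabla_{a_i}u_i$ and $g=(g_1,\dots,g_N)$.

\begin{ass}\label{a-game}
Each $\A_i$ is compact and convex with nonempty interior. Each $u_i$ is bounded and Borel measurable on $\A$, and is concave and continuously differentiable in $a_i$. Each $g_i$ is $L_i$-Lipschitz on $\A$.
\end{ass}

Let $B_i$ be the diameter of $\A_i$, and let $G_i=d_i\sup_{\A}|u_i|$.

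\subsection{Regret}

Following \cite{llyh}, the regret of player $i$ along a sequence of profiles $a_k=(a_{i,k},a_{-i,k})$ is
\[
\Reg=\max_{x\in\A_i}\sum_{k=1}^K\big(u_i(x,a_{-i,k})-u_i(a_k)\big).
\]

\section{Online learning with lossy bandits}\label{s-alg}

\subsection{Lossy Bandits}

Let $I_i^k=1$ if the utility value of round $k$ reaches player $i$, and $I_i^k=0$ otherwise. The value arrives with probability $p_i>0$.

\subsection{Learning Process}

Fix $a_1\in\A$ and, in each $\A_i$, a closed ball with center $c_i$ and radius $r_i>0$. Fix deterministic query radii $0<\delta_k<\min_ir_i$. In round $k$ of OGD-lb, player $i$ draws $\lambda_{i,k}$ uniformly from the unit sphere of $\mathbb{R}^{d_i}$ and plays
\begin{equation}\label{play}
\hat a_{i,k}=a_{i,k}+\frac{\delta_k}{r_i}\big(c_i+r_i\lambda_{i,k}-a_{i,k}\big).
\end{equation}
With a step-size $\gamma_{i,k}>0$, it then sets
\begin{equation}\label{update}
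\hat g_{i,k}=\frac{d_i}{\delta_k}u_i(\hat a_k)\lambda_{i,k},\qquad
a_{i,k+1}=
\begin{cases}
P_{\A_i}(a_{i,k}+\gamma_{i,k}\hat g_{i,k}),&I_i^k=1,\\
a_{i,k},&I_i^k=0.
\end{cases}
\end{equation}
Formula \eqref{play} moves $a_{i,k}$ a fraction $\delta_k/r_i<1$ of the way to another point of $\A_i$. Hence
\begin{equation}\label{near}
\hat a_k\in\A,\qquad\|\hat a_k-a_k\|\le R\delta_k,\qquad\text{where } R=\Big(\sum_iB_i^2/r_i^2\Big)^{1/2}.
\end{equation}
This uses only $\|\lambda_{i,k}\|\le1$.

Let $\F_k$ be the $\sigma$-algebra generated by $a_1$ and all $\lambda_{i,s},I_i^s$ with $s<k$.

\begin{ass}\label{a-ind}
For every $k$, the $2N$ variables $\lambda_{i,k},I_i^k$ are mutually independent, and are jointly independent of $\F_k$.
\end{ass}

Assumptions~\ref{a-game} and~\ref{a-ind} describe the model of \cite{llyh}. We have spelled out two conventions used throughout that paper: the utilities are bounded and measurable, and new draws are independent of the past.

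\section{Main Results}\label{s-main}

The main theorem is Theorem~\ref{t-con}, together with its special case Theorem~\ref{t-unk}. Neither depends on Theorem~\ref{t-reg} or~\ref{t-rate}.

\subsection{Regret Analysis}

\begin{theorem}[Expected regret]\label{t-reg}
Under Assumptions~\ref{a-game} and~\ref{a-ind}, let the step-sizes $\gamma_{i,k}$ be deterministic and non-increasing in $k$. Then
\begin{align*}
\E\big[\Reg\big]\le{}&\frac{B_i^2}{2p_i\gamma_{i,K}}+B_iL_iR\sum_{k=1}^K\delta_k+\frac{G_i^2}{2}\sum_{k=1}^K\frac{\gamma_{i,k}}{\delta_k^2}\\
&+B_iG_i\Big(\frac1{p_i}\sum_{k=1}^K\frac1{\delta_k^2}\Big)^{1/2}.
\end{align*}
\end{theorem}

\begin{corollary}[No regret]\label{c-reg}
If moreover $\gamma_{i,k}=1/(p_ik^b)$ and $\delta_k=\delta_1k^{-c}$ with $0<2c<b<1$, then $\E[\Reg]=\bigO(K^{\max\{b,\,1-c,\,1-b+2c\}})=o(K)$.
\end{corollary}

\begin{rem}
These are the orders obtained in \cite{llyh}. The explicit bound stated there is, in our notation,
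\begin{equation}\label{printed}
\frac{B_i^2}{2p_i\gamma_{i,K}}+B_iL_i\sqrt N\sum_{k=1}^K\delta_k+\frac{G_i^2}{2p_i}\sum_{k=1}^K\frac{\gamma_{i,k}}{\delta_k^2}.
\end{equation}
The factor $\sqrt N$ overlooks the shift towards $c_i$ in \eqref{play}, and Section~\ref{s-ex2} shows that \eqref{printed} can fail. Our fourth term accounts for the maximum being inside the expectation.
\end{rem}

\subsection{Convergence Analysis}

\begin{defn}
A Nash equilibrium is a profile $a^*\in\A$ in which every $a_i^*$ maximizes $u_i(\cdot,a_{-i}^*)$ over $\A_i$.
\end{defn}

\begin{ass}\label{a-mon}
The game is strictly monotone: $\langle g(a)-g(a'),a-a'\rangle<0$ for all distinct $a,a'\in\A$.
\end{ass}

\begin{rem}\label{rem-ne}
We recall some standard facts (see \cite{rosen}). By concavity, $a^*$ is an equilibrium exactly when $\langle g(a^*),a^*-a\rangle\ge0$ for all $a\in\A$, that is, when $a^*=P_\A(a^*+g(a^*))$. Such a point exists by Brouwer's theorem. Assumption~\ref{a-mon} then gives
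\begin{equation}\label{gap}
h(a):=\langle g(a),a^*-a\rangle\ge\langle g(a)-g(a^*),a^*-a\rangle>0\qquad(a\ne a^*).
\end{equation}
Every equilibrium $a$ has $h(a)\le0$, so $a^*$ is the only one.
\end{rem}

\begin{ass}\label{a-step}
The radii $\delta_k$ and the deterministic sequence $\gamma_k>0$ satisfy
\[
\delta_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2/\delta_k^2<\infty.
\]
\end{ass}

\begin{theorem}[Almost sure convergence]\label{t-con}
Under Assumptions~\ref{a-game}--\ref{a-step}, OGD-lb with $\gamma_{i,k}=\gamma_k/p_i$ satisfies $a_k\to a^*$ and $\hat a_k\to a^*$ almost surely. More generally, this holds whenever each $\gamma_{i,k}$ is a bounded $\F_k$-measurable variable and, for some constants $\kappa_i>0$,
\begin{equation}\label{ratio}
p_i\gamma_{i,k}/\gamma_k\to\kappa_i\quad\text{almost surely}.
\end{equation}
\end{theorem}

The first assertion is \cite[Theorem~2]{llyh} without its further hypothesis $\sum_k\gamma_k\delta_k<\infty$. The idea of the proof is that, on a compact set, \eqref{gap} is as good as strong monotonicity up to an arbitrarily small additive error. Details are in Section~\ref{s-con}.

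\subsection{Rate Analysis}

\begin{ass}\label{a-strong}
For some $\beta>0$ and all $a,a'\in\A$, we have $\langle g(a)-g(a'),a-a'\rangle\le-\beta\|a-a'\|^2$.
\end{ass}

\begin{theorem}[Mean square rate]\label{t-rate}
Under Assumptions~\ref{a-game}, \ref{a-ind} and~\ref{a-strong}, let $\gamma_{i,k}=1/(p_ik)$ and $\delta_k=\delta_1k^{-1/3}$. Then
\[
\E\|\hat a_k-a^*\|^2=
\begin{cases}
\bigO\big(k^{-2\min\{\beta,1/6\}}\big),&\beta\ne1/6,\\
\bigO\big(k^{-1/3}\log k\big),&\beta=1/6.
\end{cases}
\]
\end{theorem}

In \cite[Theorem~3]{llyh} the first line is asserted for all $\beta>0$. Section~\ref{s-ex1} shows that the logarithm cannot be removed.

\subsection{Convergence with Unknown Loss Probability}

A player who does not know $p_i$ can use its own update count $\Gamma_i^k=\sum_{s=1}^kI_i^s$.

\begin{theorem}[Unknown $p_i$]\label{t-unk}
Under Assumptions~\ref{a-game}--\ref{a-mon}, let $\gamma_{i,k}=(\Gamma_i^k)^{-q}$ with $1/2<q\le1$. If $\delta_k\to0$ and $\sum_kk^{-2q}\delta_k^{-2}<\infty$, then $\hat a_k\to a^*$ almost surely.
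\end{theorem}

\begin{rem}
Theorem~4 of \cite{llyh} also assumes $\sum_kk^{-q}\delta_k<\infty$. Its hypotheses can be met only for $q>3/4$, since H\"older's inequality gives
\[
\sum_kk^{-4q/3}\le\Big(\sum_kk^{-q}\delta_k\Big)^{2/3}\Big(\sum_kk^{-2q}\delta_k^{-2}\Big)^{1/3}.
\]
Ours can be met for every $q\in(1/2,1]$, by $\delta_k=\delta_1k^{-c}$ with $0<c<q-1/2$.
\end{rem}

\section{Proof of Main Results}\label{s-proof}

We use two limit theorems. One is the strong law of large numbers for Bernoulli trials. The other is the convergence theorem for square-integrable martingales \cite[Section~12.13]{williams}:
\begin{quote}
(M) Let $X_k$ be square-integrable and $\F_{k+1}$-measurable, with $\E[X_k\mid\F_k]=0$. If $\sum_k\E[X_k^2\mid\F_k]<\infty$ almost surely, then $\sum_kX_k$ converges almost surely.
\end{quote}

\subsection{Preliminary Analysis}\label{s-pre}

Put $\eta_{i,k}=p_i\gamma_{i,k}$ and $v_{i,k}=I_i^k\hat g_{i,k}/p_i$. Both cases of \eqref{update} then read $a_{i,k+1}=P_{\A_i}(a_{i,k}+\eta_{i,k}v_{i,k})$. Projections are nonexpansive, so for every $x\in\A_i$,
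\begin{equation}\label{step}
\|a_{i,k+1}-x\|^2\le\|a_{i,k}-x\|^2+2\eta_{i,k}\langle v_{i,k},a_{i,k}-x\rangle+\eta_{i,k}^2\|v_{i,k}\|^2.
\end{equation}
Write $v_{i,k}=g_i(a_k)+\zeta_{i,k}+\rho_{i,k}$, with bias $\zeta_{i,k}=\E[v_{i,k}\mid\F_k]-g_i(a_k)$ and noise $\rho_{i,k}=v_{i,k}-\E[v_{i,k}\mid\F_k]$. Since $\|\hat g_{i,k}\|\le G_i/\delta_k$,
\begin{equation}\label{size}
\|v_{i,k}\|\le\frac{G_i}{p_i\delta_k},\qquad
\E\big[\|\rho_{i,k}\|^2\mid\F_k\big]\le\E\big[\|v_{i,k}\|^2\mid\F_k\big]\le\frac{G_i^2}{p_i\delta_k^2}.
\end{equation}

\begin{lemma}\label{l-bias}
Under Assumptions~\ref{a-game} and~\ref{a-ind}, $\|\zeta_{i,k}\|\le L_iR\delta_k$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Condition on $\F_k$ and drop the index $k$. By independence, $\E v_i=\E\hat g_i$. Fix a unit vector $e\in\mathbb{R}^{d_i}$ and put $t=\langle\lambda_i,e\rangle$, so that $\E t^2=1/d_i$. Let $\bar a$ be the profile \eqref{play} with $\lambda_i$ replaced by $\lambda_i-te$. As in \eqref{near}, the segment from $\bar a$ to $\hat a$ lies in $\A$ and within $R\delta$ of $a$. Its endpoints differ only in the action of player $i$, by $\delta te$. The mean value theorem gives
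\[
u_i(\hat a)=u_i(\bar a)+\delta t\big(\langle g_i(a),e\rangle+\theta\big),\qquad|\theta|\le L_iR\delta.
\]
The reflection $\lambda_i\mapsto\lambda_i-2te$ preserves the joint law of the directions, fixes $\bar a$ and changes the sign of $t$. Hence $\E[t\,u_i(\bar a)]=0$. Multiplying the display by $d_it/\delta$ and taking expectations yields $\langle\zeta_i,e\rangle=d_i\E[t^2\theta]\le L_iR\delta$. This holds for every unit vector $e$.
\end{proof}

\subsection{Proof of Theorem~\ref{t-reg} and Corollary~\ref{c-reg}}

\begin{proof}[\textbf{Proof}]
We follow the usual argument of \cite{zinkevich,fkm}, with all sums over $1\le k\le K$. Divide \eqref{step} by $2\eta_{i,k}$ and sum by parts. Since $1/\eta_{i,k}$ is non-decreasing, on every path and for all $x\in\A_i$,
\[
\sum_k\langle v_{i,k},x-a_{i,k}\rangle\le\frac{B_i^2}{2\eta_{i,K}}+\frac12\sum_k\eta_{i,k}\|v_{i,k}\|^2.
\]
Concavity gives $u_i(x,a_{-i,k})-u_i(a_k)\le\langle v_{i,k}-\zeta_{i,k}-\rho_{i,k},x-a_{i,k}\rangle$. In the noise term write $x-a_{i,k}=(x-c_i)-(a_{i,k}-c_i)$. Then
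\begin{align*}
\Reg\le{}&\frac{B_i^2}{2\eta_{i,K}}+B_i\sum_k\|\zeta_{i,k}\|+\frac12\sum_k\eta_{i,k}\|v_{i,k}\|^2\\
&+B_i\Big\|\sum_k\rho_{i,k}\Big\|+\sum_k\langle\rho_{i,k},a_{i,k}-c_i\rangle.
\end{align*}
The last sum has mean zero. Martingale differences are orthogonal, so $\E\|\sum_k\rho_{i,k}\|\le(\sum_k\E\|\rho_{i,k}\|^2)^{1/2}$. The theorem now follows from \eqref{size} and Lemma~\ref{l-bias}.

In the corollary the four terms have orders $K^b$, $K^{1-c}$, $K^{1-b+2c}$ and $K^{1/2+c}$. The last exponent is the average of the first and the third.
\end{proof}

\subsection{Proof of Theorem~\ref{t-con}}\label{s-con}

\begin{proof}[\textbf{Proof}]
Let $D(a)=\sum_i\|a_i-a_i^*\|^2/(2\kappa_i)$. Take $x=a_i^*$ in \eqref{step}, divide by $2\kappa_i$ and sum over $i$. We have $\eta_{i,k}/\kappa_i=\gamma_k(1+o(1))$ by \eqref{ratio} and $\zeta_{i,k}=o(1)$ by Lemma~\ref{l-bias}, while $g$ and $\A$ are bounded. Thus, almost surely,
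\begin{equation}\label{drift}
D(a_{k+1})\le D(a_k)-\gamma_k\big(h(a_k)+o(1)\big)+\xi_k,
\end{equation}
where
\[
\xi_k=\sum_i\frac{\eta_{i,k}}{\kappa_i}\langle\rho_{i,k},a_{i,k}-a_i^*\rangle+\sum_i\frac{\eta_{i,k}^2}{2\kappa_i}\|v_{i,k}\|^2.
\]
The first sum is a martingale difference, bounded for each $k$. By \eqref{size}, its conditional variance and the second sum are both $\bigO(\gamma_k^2/\delta_k^2)$, which is summable. So $\sum_k\xi_k$ converges almost surely by (M). Fix a path on which this and \eqref{drift} hold, and put
\[
W_k=D(a_k)+\sum_{s\ge k}\xi_s=D(a_k)+o(1).
\]

Let $\varepsilon>0$. By \eqref{gap}, $h/D$ has a lower bound $\mu>0$ on the compact set $\{a\in\A:D(a)\ge\varepsilon\}$. Since $h\ge0$, we get $h\ge\mu(D-\varepsilon)$ on all of $\A$. The factor $h(a_k)+o(1)$ in \eqref{drift} is therefore at least $\mu(W_k-2\varepsilon)$ for all large $k$, and then \eqref{drift} gives
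\[
W_{k+1}-2\varepsilon\le(1-\mu\gamma_k)(W_k-2\varepsilon).
\]
Assumption~\ref{a-step} implies $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. So from some index on, the factors $1-\mu\gamma_k$ are positive and their product tends to zero. Iterating gives $\limsup_kW_k\le2\varepsilon$. As $\varepsilon$ is arbitrary, $D(a_k)\to0$. Hence $a_k\to a^*$, and $\hat a_k\to a^*$ by \eqref{near}.
\end{proof}

\subsection{Proof of Theorem~\ref{t-rate}}

\begin{proof}[\textbf{Proof}]
Here $\eta_{i,k}=1/k$, and $h(a)\ge\beta\|a-a^*\|^2$ by \eqref{gap}. Put $x_k=\E\|a_k-a^*\|^2$. Take $x=a_i^*$ in \eqref{step}, sum over $i$ and take expectations. By Lemma~\ref{l-bias} and \eqref{size},
\[
x_{k+1}\le\Big(1-\frac{2\beta}k\Big)x_k+Ck^{-4/3},\qquad C=\sum_i\Big(2B_iL_iR\delta_1+\frac{G_i^2}{p_i\delta_1^2}\Big).
\]
Bernoulli's inequality gives $1-2\beta/k\le(1+1/k)^{-2\beta}$. After multiplication by $(k+1)^{2\beta}$ the recursion therefore telescopes to
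\[
k^{2\beta}x_k\le x_1+C\sum_{s<k}(s+1)^{2\beta}s^{-4/3}.
\]
The sum is $\bigO(1)$, $\bigO(\log k)$ or $\bigO(k^{2\beta-1/3})$ according as $\beta$ is less than, equal to or greater than $1/6$. Finally, $\E\|\hat a_k-a^*\|^2\le2x_k+2R^2\delta_1^2k^{-2/3}$ by \eqref{near}.
\end{proof}

\subsection{Proof of Theorem~\ref{t-unk}}\label{s-unk}

\begin{proof}[\textbf{Proof}]
The step-size is used only when $I_i^k=1$, and then $\Gamma_i^k=1+\Gamma_i^{k-1}$. So the iterates are unchanged if we take $\gamma_{i,k}=(1+\Gamma_i^{k-1})^{-q}$, which is $\F_k$-measurable and at most $1$. By the strong law, $\Gamma_i^{k-1}/k\to p_i$ almost surely. Theorem~\ref{t-con} now applies with $\gamma_k=k^{-q}$ and $\kappa_i=p_i^{1-q}$.
\end{proof}

\section{The Application to Two Quadratic Games}\label{s-ex}

This section justifies the two corrections and plays no part in the proofs above. In both games $N$ is arbitrary, $\A_i=[-1,1]$, $c_i=0$, $p_i=1$, and $u_i(a)=u(a_i)$ for a quadratic $u$. We follow one player and drop its index. Since $\lambda_k=\pm1$ and central differences are exact for quadratics,
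\begin{equation}\label{quad}
\E[\hat g_k\mid\F_k]=u'\big((1-\delta_k/r)a_k\big).
\end{equation}

\subsection{The Logarithm at $\beta=1/6$}\label{s-ex1}

Take $u(a)=(1-a^2)/12$, so that $\beta=1/6$ and $a^*=0$. Let $r=1$, $\gamma_k=1/k$ and $\delta_k=\frac12k^{-1/3}$. The gradient step points towards the endpoint $\lambda_k$, whose distance from $a_k$ is $1-\lambda_ka_k$. The length of the step is
\[
2k^{-2/3}u(\hat a_k)\le\tfrac13(1-\lambda_k\hat a_k)=\tfrac13(1-\delta_k)(1-\lambda_ka_k).
\]
So the projection never acts, and by \eqref{quad} the numbers $x_k=\E a_k^2$ satisfy
\[
x_{k+1}=\Big(1-\frac{1-\delta_k}{3k}\Big)x_k+4k^{-4/3}\,\E\big[u(\hat a_k)^2\big].
\]
By Theorem~\ref{t-con} and bounded convergence, $4\E[u(\hat a_k)^2]\to1/36$. Also $1-1/(3k)\ge(1-1/k)^{1/3}$. Hence, for large $k$,
\[
k^{1/3}x_{k+1}\ge(k-1)^{1/3}x_k+\frac1{40k}.
\]
Summing, and using $\E\hat a_k^2=(1-\delta_k)^2x_k+\delta_k^2\ge x_k/4$, we find that $\E\hat a_k^2$ is eventually at least a positive multiple of $k^{-1/3}\log k$.

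\subsection{The Constant in the Regret Bound}\label{s-ex2}

Take $u(a)=-\frac12(a-\frac12)^2$, so that $L=1$ and $B=2$. Use the constant, hence non-increasing, sequences $\delta_k=\delta=1/(20\sqrt N)$ and $\gamma_k=\gamma\in(0,1)$. Let $r=2\delta$ and $\sigma=\gamma G^2/\delta^2$.

By \eqref{quad}, $\E[\hat g_k\mid\F_k]=(1-a_k)/2$. Then \eqref{step} with $x=1$ shows that $y_k=\E(1-a_k)^2$ satisfies $y_{k+1}\le(1-\gamma)y_k+\gamma\sigma$, so $\limsup_ky_k\le\sigma$. Round $k$ contributes $\frac12(a_k-\frac12)^2\ge\frac18-\frac12(1-a_k)$ to the regret. Therefore
\[
\liminf_{K\to\infty}\frac{\E[\Reg]}K\ge\frac18-\frac{\sqrt\sigma}2.
\]
The expression \eqref{printed} divided by $K$ tends to $\frac1{10}+\frac\sigma2$, which is smaller once $\gamma$ is small enough.

\section{Conclusion}\label{s-end}

We proved the almost sure convergence of OGD-lb from one bias estimate and one linear recursion. The argument depends on the step-sizes only through their first-order asymptotics, so it covers known and unknown loss probabilities together, and it does not need a summable bias. The same estimate gave the regret bound and the mean square rate, each with a correction that an example shows to be needed.

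\end{document}
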